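\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BUC}{\mathrm{BUC}}
\newcommand{\ov}{\overline{v}}
\newcommand{\uw}{\underline{w}}
\newcommand{\eps}{\epsilon}

\title{Hybrid differential games in a Hilbert space:\\
a counterexample and a short proof of a corrected value theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shaiju and Dharmatti state that, under the Isaacs condition, a discounted
zero-sum game in a Hilbert space with continuous, switching and impulse
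controls has a value, which is the unique viscosity solution of a system of
quasi-variational inequalities. An example with four modes shows that both
assertions are false as stated. For bounded Lipschitz data satisfying the
Isaacs condition, we give a short self-contained proof that both hold if no
loop of switches has zero net cost and impulses are either trivial or more
expensive, by a fixed margin, than one switch by each player. Without these
two conditions, both assertions hold after a constant is added to the
minimizer's switching and impulse costs, for all but countably many positive
constants.
\end{abstract}

\section{Introduction and preliminaries}

Evans and Souganidis \cite{ES} characterized the Elliott--Kalton values of a
differential game as viscosity solutions. Yong treated switching controls in
\cite{Y1} and impulse controls in \cite{Y2}. Kocan, Soravia and
\'Swi\c{e}ch \cite{KSS} carried the theory for continuous controls to Hilbert
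spaces, using the solutions of Tataru \cite{T} and Crandall and Lions
\cite{CL}. When both players can switch, it is customary to assume that no
loop of switches has zero net cost; see \cite{Y1,IK,EM,HMM}.

Shaiju and Dharmatti \cite{SD} combine the three kinds of control in a Hilbert
space. Their main result, \cite[Theorem~1.5]{SD}, asserts existence of the
value and uniqueness of the viscosity solution with no condition on loops.
\emph{That theorem is false, so it cannot be proved at its stated strength.}
Example~\ref{ex1} satisfies all its hypotheses, has no value, and has a
continuum of solutions. We prove a corrected statement, Theorem~\ref{main}.
It recovers the full conclusion under two additional conditions on the costs,
neither of which can be omitted. It also recovers the full conclusion without
them, after an arbitrarily small change of the costs.

The proof is simpler than the argument of \cite{SD} in two respects. First,
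a feedback rule shows directly that the value functions are viscosity
solutions, so approximate solutions and Perron's method are not needed.
Second, two solutions are compared by following the difference of their sup-
and inf-convolutions along one orbit of the semigroup. This replaces both the
comparison theory of \cite{CL} and the perturbed auxiliary functions of
\cite{SD}.

Several ingredients are borrowed. The dynamic programming argument follows
\cite{ES}, and the feedback rule is a form of the extremal aiming of
Krasovskii and Subbotin \cite{KS}. Lemma~\ref{ekeland} and the use of test
functions that move with the semigroup come from \cite{T,CL}. The convolutions
are those of \cite{LL}; see \cite{CKT} for an account of their use with
Tataru's method. The argument that turns active obstacles into a loop is the
standard one \cite{Y1,IK}, in the form found in \cite[Lemma~4]{EM}. All that
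we need of these ideas is proved below.

The rest of this section contains the notation, the counterexample and the
main theorem. In \S2 we show that the value functions are solutions. In \S3 we
compare solutions and deduce the theorem. We discuss the additional conditions
in \S4.

\medskip
Let $\E$ be a separable real Hilbert space, and let $-A$ generate a strongly
continuous contraction semigroup $S(t)$ on $\E$. Player~1 maximizes and
player~2 minimizes. Player~$i$ has a compact metric space $U^i$ of control
values and a finite switching set $D^i$. Player~2 also has a nonempty set
$K\subset\E$ of impulses. We call $d=(d^1,d^2)\in D^1\times D^2$ a \emph{mode}
and $X=(x,d)$, with $x\in\E$, a \emph{position}. Functions of position are
written $V(X)=V^d(x)$, and $\BUC$ is the space of those that are bounded and
uniformly continuous in $x$.

An \emph{action} is a switch or an impulse. A switch by player~$i$ replaces
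$d^i$ by some $e^i\ne d^i$ and costs that player $c^i(d^i,e^i)$. An impulse
$\xi\in K$ replaces $x$ by $x+\xi$ and costs player~2 the amount $l(\xi)$. The
dynamics $f(x,u,d)\in\E$ and the running cost $k(x,u,d)\in\R$ depend on
$u=(u^1,u^2)$, and $\lambda>0$ is the discount rate. Throughout we make the
following assumptions, which are implied by those of
\cite[Theorem~1.5]{SD}.

\begin{itemize}
\item[(H1)] $f$ and $k$ are bounded, continuous, and Lipschitz in $x$ with
constant $L$.
\item[(H2)] Switching costs are positive, and $l:K\to[0,\infty)$.
\item[(H3)] (Isaacs condition.) For all $x,p\in\E$ and all modes $d$,
\[
H^d(x,p):=\min_{u^1}\max_{u^2}\,[-\langle p,f(x,u,d)\rangle-k(x,u,d)]
=\max_{u^2}\min_{u^1}\,[-\langle p,f(x,u,d)\rangle-k(x,u,d)].
\]
\end{itemize}
By (H1),
\begin{equation}\label{Hlip}
|H^d(x,p)-H^d(y,q)|\le L\|x-y\|(1+\|p\|)+\|f\|_\infty\|p-q\| .
\end{equation}

A \emph{control} of player~$i$ consists of a measurable map
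$u^i:[0,\infty)\to U^i$, a list of switches and, for player~2, a list of
impulses. Only finitely many actions occur in a bounded time interval. Several
may occur at one instant, including time $0$, as the proof of
\cite[Lemma~2.3]{SD} also requires. A pair of controls and an initial position
$X=(x,d)$ determine the mode $d(t)$ and, by the contraction principle, the
state
\[
y(t)=S(t)x+\int_0^tS(t-s)f(y(s),u(s),d(s))\,ds
+\sum_{\tau_j\le t}S(t-\tau_j)\xi_j ,
\]
where $\xi_j$ is the impulse made at time $\tau_j$. Let $X_t$ be the position
just before the actions of time $t$, so that $X_0=X$. Put
\[
J_t=\int_0^te^{-\lambda s}k(y(s),u(s),d(s))\,ds
+\sum_{\text{actions at times }\tau<t}\pm\, e^{-\lambda\tau}\,(\text{cost}),
\qquad J=\limsup_{t\to\infty}J_t ,
\]
with the sign $-$ for player~1 and $+$ for player~2. This is the payoff of
\cite{SD} whenever the latter is not of the form $\infty-\infty$. Taking
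$\liminf$ instead would change nothing below. Note that
\begin{equation}\label{split}
J=J_t+e^{-\lambda t}\,(\text{payoff from $X_t$ of the remaining controls}).
\end{equation}

A \emph{strategy} maps the opponent's controls to one's own and is
nonanticipating: controls that agree on $[0,t]$ receive replies that agree on
$[0,t]$. Here agreement means the same actions and almost everywhere the same
$u^i$. Writing $\alpha,\beta$ for strategies of players 1 and 2, and $\gamma$
for a control of the opponent, we set
\[
V_-(X)=\inf_\beta\sup_\gamma J(X;\gamma,\beta\gamma),\qquad
V_+(X)=\sup_\alpha\inf_\gamma J(X;\alpha\gamma,\gamma).
\]
The game \emph{has a value} if $V_-=V_+$.

With $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$, the obstacles are
\begin{align*}
M_+[V](x,d)&=\max_{e^1\ne d^1}\,[V^{e^1,d^2}(x)-c^1(d^1,e^1)], &
N[V](x,d)&=\inf_{\xi\in K}\,[V^d(x+\xi)+l(\xi)],\\
M_-[V](x,d)&=\min_{e^2\ne d^2}\,[V^{d^1,e^2}(x)+c^2(d^2,e^2)], &
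M[V]&=\min(M_-[V],N[V]).
\end{align*}
For $V\in\BUC$ they are continuous in $x$. Write formally
$F=\lambda V^d+\langle Ax,DV^d\rangle+H^d(x,DV^d)$. Under (H3), the upper and
lower systems of \cite{SD} both consist of the two equations
\begin{equation}\tag{HJI}
\begin{aligned}
\min\{\max(F,\,V-M[V]),\;V-M_+[V]\}&=0,\\
\max\{\min(F,\,V-M_+[V]),\;V-M[V]\}&=0.
\end{aligned}
\end{equation}
A \emph{test function} is a sum $\Phi=\phi+\psi$, where $\phi\in C^1(\E)$ and
$\psi$ is Lipschitz with constant $L(\psi)$. Let $D_A^-\Phi(x)$ and
$D_A^+\Phi(x)$ be the lower and upper limits of $[\Phi(y)-\Phi(S(h)y)]/h$ as
$h\downarrow0$ and $y\to x$. Let $\underline h$ and $\overline h$ be the
infimum and supremum of $H^d(x,D\phi(x)+q)$ over $\|q\|\le L(\psi)$, and put
\[
\underline F=\lambda V^d(x)+D_A^-\Phi(x)+\underline h,\qquad
\overline F=\lambda V^d(x)+D_A^+\Phi(x)+\overline h .
\]

\begin{definition}[\cite{CL,SD}]
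A function $V\in\BUC$ is a \emph{viscosity solution} of (HJI), or briefly a
\emph{solution}, if the following holds for every mode $d$ and test function
$\Phi$. At each local maximum of $V^d-\Phi$, both left sides in (HJI) are
$\le0$ with $F=\underline F$. At each local minimum, both are $\ge0$ with
$F=\overline F$.
\end{definition}

Tataru's distance is $\rho(x,y)=\inf_{t\ge0}\,[t+\|x-S(t)y\|]$. It is
$1$-Lipschitz in $x$ and vanishes for $x=y$. Since $S(t)$ is a contraction
semigroup,
\begin{equation}\label{rho}
\rho(x,z)\le\rho(x,y)+\rho(y,z),\qquad \rho(S(h)x,y)\le\rho(x,y)+h .
\end{equation}

\begin{lemma}\label{ekeland}
Let $\Psi:\E\to\R$ be continuous and bounded above, and let $\delta>0$. There
is a point $\hat x$ with $\Psi(\hat x)\ge\sup\Psi-\delta$ at which
$\Psi-\delta\rho(\cdot,\hat x)$ attains its maximum.
\end{lemma}

\begin{proof}
The set $E(y)=\{x:\Psi(x)\ge\Psi(y)+\delta\rho(x,y)\}$ is closed and contains
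$y$. By \eqref{rho}, $x\in E(y)$ implies $E(x)\subset E(y)$. Choose $x_0$ with
$\Psi(x_0)\ge\sup\Psi-\delta$, and then $x_{n+1}\in E(x_n)$ with
$\Psi(x_{n+1})\ge\sup_{E(x_n)}\Psi-2^{-n}$. The numbers $\Psi(x_n)$ increase
to a finite limit, so $\eta_n=\sup_{m\ge n}\rho(x_m,x_n)\to0$. All $x_m$ with
$m\ge n$ lie within $\eta_n$ of the compact arc
$\{S(t)x_n:0\le t\le\eta_n\}$. Hence the sequence is totally bounded and has a
cluster point $\hat x$, which lies in every $E(x_n)$. If $x\in E(\hat x)$, then
$\Psi(x)\le\Psi(x_{n+1})+2^{-n}$ for all $n$, so $\Psi(x)\le\Psi(\hat x)$. If
$x\notin E(\hat x)$, then $\Psi(x)-\delta\rho(x,\hat x)<\Psi(\hat x)$.
\end{proof}

\begin{lemma}\label{reform}
A function $V\in\BUC$ is a solution if and only if
\begin{itemize}
\item[\rm(V0)] $M_+[V]\le V\le M[V]$ everywhere;
\item[\rm(V1)] $\underline F\le0$ at every local maximum of $V^d-\Phi$ at
which $V>M_+[V]$;
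\item[\rm(V2)] $\overline F\ge0$ at every local minimum of $V^d-\Phi$ at which
$V<M[V]$.
\end{itemize}
\end{lemma}

\begin{proof}
By inspection, the definition says that (V1) and (V2) hold, that $V\le M[V]$
at the local maxima, and that $V\ge M_+[V]$ at the local minima. By continuity
it suffices to show that both kinds of point are dense. Apply
Lemma~\ref{ekeland} to $\pm V^d-n\|\cdot-x_0\|$ with $\delta=1$. This gives
such a point, for a Lipschitz $\Phi$, within $(2\|V\|_\infty+1)/n$ of any
given $x_0$.
\end{proof}

\begin{example}[Counterexample to {\cite[Theorem~1.5]{SD}}]\label{ex1}
Take $A=0$, $f=0$, $\lambda=1$, $D^1=D^2=\{0,1\}$, and let every switch cost
$1$. Let $k=0$ if $d^1=d^2$ and $k=2$ otherwise. Take $K=\{0\}$ and $l(0)=1$;
any other $K$ and $l\ge0$ would serve as well. All hypotheses of
\cite[Theorem~1.5]{SD} hold.

\emph{Uniqueness fails.} For $r\in[0,1]$, let $W_r=r$ if $d^1=d^2$ and
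$W_r=r+1$ otherwise. Then (V0) holds, and $\underline F=\overline F=W_r-k$ for
every test function. If $d^1=d^2$, then $W_r=M_+[W_r]$ and $W_r-k=r\ge0$. If
$d^1\ne d^2$, then $W_r=M_-[W_r]$ and $W_r-k=r-1\le0$. So every $W_r$ is a
solution.

\emph{There is no value.} Start in the mode $(1,0)$. Player~1 can answer each
switch with a simultaneous switch. The switching costs then cancel and $k=2$
at all times, so $V_+\ge2$. Player~2 can switch once at time $0$ and, in
addition, answer each switch with a simultaneous switch. Then $k=0$ and $J=1$,
so $V_-\le1$.
\end{example}

\begin{remark}
The proof of \cite[Theorem~3.3]{SD} changes $d^2$ until the upper switching
obstacle is inactive (Step~2), and then changes $d^1$ until the lower one is
inactive (Step~3). The second change can undo the first. In Example~\ref{ex1},
one of the two obstacles is active in every mode.
\end{remark}

If one switch leads from the mode $d$ to the mode $e$, its \emph{net cost}
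$\sigma(d,e)$ is $-c^1(d^1,e^1)$ or $c^2(d^2,e^2)$, according to who makes it.
Let $\bar c$ be the largest switching cost of player~1 plus that of player~2,
where a player who cannot switch contributes $0$. Let $l_0=\inf_Kl$. The two
additional conditions are as follows.
\begin{itemize}
\item[(H4)] If $d_1,\dots,d_n$ are distinct modes, $n\ge2$, $d_{n+1}=d_1$, and
each step $d_j\to d_{j+1}$ is one switch, then
$\sum_{j=1}^n\sigma(d_j,d_{j+1})\ne0$.
\item[(H5)] Either $K=\{0\}$ and $l(0)>0$, or $l_0>\bar c$.
\end{itemize}

\begin{theorem}\label{main}
Assume {\rm(H1)--(H3)}.
\begin{itemize}
\item[\rm(i)] Both $V_-$ and $V_+$ are viscosity solutions of {\rm(HJI)} in
$\BUC$.
\item[\rm(ii)] If {\rm(H4)} and {\rm(H5)} hold, then $V_-=V_+$, and this
function is the unique viscosity solution of {\rm(HJI)} in $\BUC$.
\item[\rm(iii)] Without {\rm(H4)} and {\rm(H5)}, the conclusion of {\rm(ii)}
holds for the game with costs $(c^1,\,c^2+\theta,\,l+\theta)$, for all but
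countably many $\theta>0$.
\end{itemize}
\end{theorem}

\begin{remark}
In \cite{SD} the function $l$ is bounded, tends to infinity with $\|\xi\|$, and
satisfies $l(\xi+\xi')<l(\xi)+l(\xi')$ for all $\xi,\xi'\in K$. Read literally,
this makes $K$ bounded and closed under addition, so that $K=\{0\}$ and
$l(0)>0$. On that reading (H5) is automatic, and (ii) adds only (H4) to the
hypotheses of \cite{SD}. We impose none of these three conditions on $l$, so
that genuine impulses are covered.
\end{remark}

\section{Dynamic programming principle}

In this section $V=V_-$. Interchanging the players and replacing $J$ by $-J$
turns $-V_+$ into a lower value and interchanges (V1) and (V2). The arguments
below do not depend on which player owns the impulses, so they cover $V_+$
too. We state two lemmas and then prove them.

\begin{lemma}\label{dpp}
\begin{itemize}
\item[\rm(i)] $V$ belongs to $\BUC$ and satisfies {\rm(V0)}.
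\item[\rm(ii)] For every strategy $\beta$, control $\gamma$ and time $s>0$, the
play $(\gamma,\beta\gamma)$ from $X$ satisfies
\[
J_s+e^{-\lambda s}V(X_s)\le\sup_{\gamma'}J(X;\gamma',\beta\gamma').
\]
\item[\rm(iii)] Let $t>0$, and let $\beta$ be a strategy that makes no actions.
Let $\tau$ be the smaller of $t$ and the first action time of $\gamma$. Then
$V(X)\le\sup_\gamma R(\gamma)$, where, along the play $(\gamma,\beta\gamma)$,
\[
R(\gamma)=\begin{cases}
J_\tau+e^{-\lambda\tau}M_+[V](X_\tau),&\tau<t,\\
J_t+e^{-\lambda t}V(X_t),&\tau=t.
\end{cases}
\]
\end{itemize}
\end{lemma}

A \emph{rule} for player~$i$ on $[0,t)$ is a finite partition of $[0,t)$ into
intervals, together with a constant value of $u^i$ on each interval, chosen as
a function of $u(\cdot)$ before that interval. A rule defines a strategy that
makes no actions. A rule can also be followed against any strategy of the
opponent, one interval at a time, because that strategy is nonanticipating.

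\begin{lemma}\label{aim}
Fix a position $(x,d)$ and a test function $\Phi=\phi+\psi$. For $0<t<1$, each
player has a rule on $[0,t)$ with the following property. For plays from
$(x,d)$ with no action in $[0,t)$, the quantity
\[
Q=J_t+e^{-\lambda t}\Phi(y(t-))-\Phi(S(t)x)+\lambda t\,\Phi(x)
\]
satisfies $Q\le-t\underline h+o(t)$ if player~2 follows her rule, and
$Q\ge-t\overline h-o(t)$ if player~1 follows his. The errors, as
$t\downarrow0$, are uniform in the opponent's control.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{dpp}]
(i) Either player may refrain from all actions, so
$|V|\le\|k\|_\infty/\lambda$. By Gronwall's inequality, the trajectories from
$x$ and $x'$ under the same controls differ by at most $e^{Ls}\|x-x'\|$ at time
$s$. Hence
\[
|V^d(x)-V^d(x')|\le\int_0^\infty e^{-\lambda s}
\min\{2\|k\|_\infty,\,Le^{Ls}\|x-x'\|\}\,ds ,
\]
and $V\in\BUC$ by dominated convergence.

Let an action of cost $c$ lead from $X$ to $X'$. If it belongs to player~2,
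she can make it at time $0$ and then use any strategy for $X'$, so
$V(X)\le V(X')+c$. If it belongs to player~1, placing it at the start of each
of his controls turns any strategy of player~2 for $X$ into one for $X'$, so
$V(X)\ge V(X')-c$. This proves (V0). By iteration, if a nonempty string of
actions by one player, of total cost $c$, leads from $X$ to $X'$, then
\begin{equation}\label{string}
V(X')-c\le M_+[V](X)\quad\text{(player 1)},\qquad
V(X')+c\ge M[V](X)\quad\text{(player 2)}.
\end{equation}

(ii) Given a control $\gamma''$ from $X_s$, let $\gamma'$ equal $\gamma$ on
$[0,s)$ and continue as $\gamma''$. Then $J_s$ and $X_s$ do not depend on
$\gamma''$, and the part of $\beta\gamma'$ from time $s$ on defines a strategy
for $X_s$. Take the supremum over $\gamma''$ in \eqref{split}.

(iii) Fix $\eta>0$ and choose an $\eta$-optimal strategy for each position.
Player~2 follows $\beta$ on $[0,\tau)$. If $\tau=t$, she then applies the
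strategy chosen for $X_t$ to the rest of $\gamma$. If $\tau<t$, let $X'$ be the
position produced by the actions of $\gamma$ at time $\tau$. She applies the
strategy chosen for $X'$ to the rest of $\gamma$, with those actions removed.
This defines a nonanticipating map, since $\gamma$ on $[0,s]$ determines
whether $\tau\le s$ and, if so, determines $\tau$ and the strategy chosen. By
\eqref{split} and \eqref{string}, the payoff is at most $R(\gamma)+\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{aim}]
Put $p=D\phi(x)$ and
\[
\zeta(s)=\int_0^sf(x,u(s'),d)\,ds',\qquad
I=\int_0^t[\langle p,f(x,u(s),d)\rangle+k(x,u(s),d)]\,ds .
\]
We have $\|y(s)-S(s)x\|\le s\|f\|_\infty$ for $s<t$. Also, $S(s)$ tends to the
identity uniformly on the compact set $f(x,U^1\times U^2,d)$. Hence
$y(t-)=S(t)x+\zeta(t)+o(t)$ uniformly in the controls. Since $\phi$ is $C^1$
and $\psi$ is Lipschitz, it follows that
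\begin{equation}\label{QI}
|Q-I|\le L(\psi)\|\zeta(t)\|+o(t).
\end{equation}

Let $\omega(\zeta)=L(\psi)(\|\zeta\|^2+t^4)^{1/2}$. Then
$\|D\omega\|\le L(\psi)$, and $D\omega$ is Lipschitz with constant
$L(\psi)/t^2$. Partition $[0,t)$ into intervals of length at most $t^3$. On the
interval starting at $s_j$, put $q_j=D\omega(\zeta(s_j))$. By (H3), player~2
can choose $u^2$ such that
\[
\langle p+q_j,f(x,u,d)\rangle+k(x,u,d)\le-H^d(x,p+q_j)\le-\underline h
\qquad\text{for all }u^1 .
\]
On that interval $D\omega(\zeta(s))=q_j+O(t)$. Integrating over $[0,t)$ gives
$I+\omega(\zeta(t))-\omega(0)\le-t\underline h+O(t^2)$. Since
$\omega(0)=O(t^2)$ and $\omega(\zeta)\ge L(\psi)\|\zeta\|$, the first claim
follows from \eqref{QI}. Likewise, player~1 can choose $u^1$ such that
$\langle p-q_j,f\rangle+k\ge-\overline h$ for all $u^2$. This gives
$I-\omega(\zeta(t))+\omega(0)\ge-t\overline h-O(t^2)$, and the second claim
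follows.
\end{proof}

\begin{theorem}\label{exist}
Under {\rm(H1)--(H3)}, $V_-$ and $V_+$ are solutions.
\end{theorem}

\begin{proof}
It remains to check (V1) and (V2) for $V=V_-$ at a position $X=(x,d)$. We may
assume that $\Phi(x)=V^d(x)$.

Suppose that $V^d-\Phi$ has a local maximum at $x$ and that $V(X)>M_+[V](X)$.
Apply Lemma~\ref{dpp}(iii) to the strategy given by the rule of player~2. For
controls with $\tau<t$ we have $R(\gamma)\le M_+[V](X)+o(1)$ uniformly as
$t\downarrow0$, so for small $t$ they may be omitted from the supremum. For the
other controls, $V(X_t)\le\Phi(y(t-))$ when $t$ is small. Lemma~\ref{aim} gives
\[
\Phi(x)\le\Phi(S(t)x)-t\,(\lambda V^d(x)+\underline h)+o(t).
\]
Dividing by $t$ and letting $t\downarrow0$, we get $\underline F\le0$.

Suppose that $V^d-\Phi$ has a local minimum at $x$ and that $V(X)<M[V](X)$.
Choose $\beta$ with $\sup_\gamma J(X;\gamma,\beta\gamma)\le V(X)+t^2$. Let
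player~1 make no actions and follow his rule against $\beta$. If the first
action of player~2 occurs at a time $\tau<t$, let $s\downarrow\tau$ in
Lemma~\ref{dpp}(ii) and use \eqref{string}. This gives
\[
V(X)+t^2\ge J_\tau+e^{-\lambda\tau}M[V](X_\tau)=M[V](X)+o(1),
\]
which is impossible for small $t$. So there is no action in $[0,t)$.
Lemma~\ref{dpp}(ii) with $s=t$ and Lemma~\ref{aim} now give
\[
\Phi(x)+t^2\ge\Phi(S(t)x)-t\,(\lambda V^d(x)+\overline h)-o(t),
\]
and therefore $\overline F\ge0$.
\end{proof}

\section{Existence of value}

Let $v$ and $w$ be solutions. We allow them to belong to systems with different
costs $c^2$ and $l$, all other data being the same. For $0<\eps<1$ put
\[
\ov^d(z)=\sup_x\Big[v^d(x)-\frac{\|x-z\|^2}{2\eps}\Big],\qquad
\uw^d(z)=\inf_y\Big[w^d(y)+\frac{\|y-z\|^2}{2\eps}\Big].
\]
Obstacles of $\ov$ are formed with the costs of $v$, and those of $\uw$ with
the costs of $w$. Up to additive constants, $\ov$ is a supremum of translates
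of $v$, and $\uw$ is an infimum of translates of $w$. Since the costs do not
depend on the state, both functions belong to $\BUC$ and satisfy (V0).

We say that $\ov$ is \emph{free} at a position if $\ov>M_+[\ov]$ there, and
that $\uw$ is \emph{free} if $\uw<M[\uw]$. For $g:\E\to\R$, let
\[
\partial g(z)=\liminf_{t\downarrow0}\frac{g(S(t)z)-g(z)}{t}.
\]
The first of our two lemmas converts the viscosity inequalities into bounds on
this derivative.

\begin{lemma}\label{orbit}
\begin{itemize}
\item[\rm(i)] If $\ov$ is free at $(z,d)$ and $m>\partial\ov^d(z)$, there is an
$x$ such that, with $p=(x-z)/\eps$,
\[
v^d(x)-\frac{\|x-z\|^2}{2\eps}\ge\ov^d(z)-\eps^2,\qquad
\lambda v^d(x)+H^d(x,p)\le m+\eps^2 .
\]
\item[\rm(ii)] If $\uw$ is free at $(z,d)$ and $m'>\partial(-\uw^d)(z)$, there
is a $y$ such that, with $q=(z-y)/\eps$,
\[
w^d(y)+\frac{\|y-z\|^2}{2\eps}\le\uw^d(z)+\eps^2,\qquad
-\lambda w^d(y)-H^d(y,q)\le m'+\eps^2 .
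\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $\phi_t(x)=\|x-S(t)z\|^2/2\eps$ and $a(t)=\ov^d(S(t)z)-mt$. There are
arbitrarily small $T>0$ with $a(T)<a(0)$. For such a $T$, let
\[
\Phi_T(x)=\min_{0\le t\le T}\,[\phi_t(x)+mt],\qquad
0<\delta<\min\{T,\,a(0)-a(T)\}.
\]
Then $\sup(v^d-\Phi_T)=\max_{[0,T]}a\ge a(0)$. Lemma~\ref{ekeland} gives a
point $x_T$ that maximizes $v^d-\Phi$, where
$\Phi=\Phi_T+\delta\rho(\cdot,x_T)$, and satisfies
\begin{equation}\label{near}
v^d(x_T)-\Phi_T(x_T)\ge a(0)-\delta>a(T).
\end{equation}

If $t$ attains the minimum in $\Phi_T(x)$, then $v^d(x)-\Phi_T(x)\le a(t)$. By
\eqref{near} and continuity, there is therefore an $h_0>0$ such that
$t\le T-h_0$ for all $x$ near $x_T$. Since $\phi_{t+h}(S(h)x)\le\phi_t(x)$, we
get $\Phi_T(S(h)x)\le\Phi_T(x)+mh$ for these $x$ and $0<h\le h_0$. Together
with \eqref{rho}, this gives
\[
D_A^-\Phi(x_T)\ge-m-\delta .
\]

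Each $\phi_t-\phi_0$ is affine with gradient $(z-S(t)z)/\eps$. Hence
$\Phi=\phi_0+\psi$ is a test function, and $L(\psi)\to0$ as $T\to0$. Moreover,
$\Phi_T\to\phi_0$ uniformly on bounded sets, and $x_T$ stays bounded by
\eqref{near}. It follows that $v^d(x_T)-\phi_0(x_T)\to\ov^d(z)$. On the other
hand,
\begin{equation}\label{obst}
M_+[v](x,d)-\phi_0(x)\le M_+[\ov](z,d)<\ov^d(z)\qquad\text{for all }x .
\end{equation}
So $v>M_+[v]$ at $(x_T,d)$ for small $T$, and (V1) and \eqref{Hlip} give
\[
\lambda v^d(x_T)+H^d\big(x_T,(x_T-z)/\eps\big)\le m+\delta+\|f\|_\infty L(\psi).
\]
Take $x=x_T$ with $T$ small.

(ii) Apply the same construction to $-w^d$ and $m'$. Then $w^d-(-\Phi)$ has a
minimum at $x_T$, and $D_A^+(-\Phi)=-D_A^-\Phi$. In place of \eqref{obst} we
have $M[w](y,d)+\phi_0(y)\ge M[\uw](z,d)>\uw^d(z)$ for all $y$, because
$\phi_0(y)=\|(y+\xi)-(z+\xi)\|^2/2\eps$ for every $\xi$. Now use (V2).
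\end{proof}

Put $g^d=\ov^d-\uw^d$, $g=\max_dg^d$ and $G=\sup g$. A mode $d$ is
\emph{maximal} at $z$ if $g^d(z)=g(z)$.

\begin{lemma}\label{growth}
Suppose that $\mu=\sup(v-w)>0$, and put $\kappa=\lambda\mu/2$. For every
sufficiently small $\eps$ the following hold.
\begin{itemize}
\item[\rm(i)] There is a constant $C\ge0$ such that $\partial\ov^d(z)\ge-C$
wherever $\ov$ is free, and $\partial(-\uw^d)(z)\ge-C$ wherever $\uw$ is free.
\item[\rm(ii)] If $g(z)\ge G-\eps^2$, there is a point $z'=S(t)z$, with
$0\le t\le(G-g(z))/\kappa$ and $g(z')\ge g(z)$, at which $\ov$ and $\uw$ are
not both free in any maximal mode.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\ov\ge v$ and $\uw\le w$, we have $G\ge\mu$, and the points of
Lemma~\ref{orbit} satisfy
\[
\frac{\|x-z\|^2}{2\eps}\le v^d(x)-v^d(z)+\eps^2,\qquad
\frac{\|y-z\|^2}{2\eps}\le w^d(z)-w^d(y)+\eps^2 .
\]
Boundedness of $v$ and $w$ shows that both distances are $O(\sqrt\eps)$.
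Uniform continuity then improves this to
\begin{equation}\label{small}
\|x-z\|=o(\sqrt\eps),\qquad\|y-z\|=o(\sqrt\eps),
\end{equation}
uniformly in $z$, $d$, $m$ and $m'$. For fixed $\eps$, the vectors $p$ and $q$
are thus bounded. Lemma~\ref{orbit} then bounds $m$ and $m'$ from below, which
proves (i).

Next suppose that $g^d(z)\ge G-\eps^2$ and that both functions are free at
$(z,d)$. We claim that
\begin{equation}\label{rate}
\partial g^d(z)>\kappa .
\end{equation}
By (i) we may assume that $\partial\ov^d(z)$ and $\partial(-\uw^d)(z)$ are
finite. Take $m,m',x,y$ as in Lemma~\ref{orbit}, and let $z_0=(x+y)/2$. The
parallelogram law gives
\[
G-3\eps^2\le v^d(x)-w^d(y)-\frac{\|x-z\|^2+\|y-z\|^2}{2\eps}
\le g^d(z_0)-\frac{\|z-z_0\|^2}{\eps}.
\]
As $g^d(z_0)\le G$, we obtain $\|p-q\|^2=4\|z-z_0\|^2/\eps^2\le12\eps$. We also
obtain $v^d(x)-w^d(y)\ge\mu-3\eps^2$. By \eqref{Hlip} and \eqref{small},
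$H^d(x,p)-H^d(y,q)=o(1)$. Adding the two inequalities for $m$ and $m'$ gives
$m+m'\ge\lambda\mu-o(1)$, uniformly as $\eps\to0$. Since
$\partial g^d\ge\partial\ov^d+\partial(-\uw^d)$, this proves \eqref{rate} for
small $\eps$.

To prove (ii), let $t$ maximize $g(S(t)z)-\kappa t$ over $[0,\infty)$, and put
$z'=S(t)z$. Then $g(z)+\kappa t\le g(z')\le G$. For each mode $d$ that is
maximal at $z'$, we have $\partial g^d(z')\le\partial g(z')\le\kappa$. Now
apply \eqref{rate} at $z'$.
\end{proof}

\begin{theorem}\label{compare}
Assume {\rm(H1)--(H3)}. Then $v\le w$ in each of the following cases.
\begin{itemize}
\item[\rm(a)] For some $\theta>0$, $v$ is a solution for the costs
$(c^1,c^2,l)$ and $w$ is a solution for the costs $(c^1,c^2+\theta,l+\theta)$.
\item[\rm(b)] $v$ and $w$ are solutions for the same costs, and {\rm(H4)} and
{\rm(H5)} hold.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $\sup(v-w)>0$, and fix $\eps$ as in Lemma~\ref{growth}. Let $d$ be
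maximal at some point. If $\ov$ is not free there, then
$\ov^d=\ov^e+\sigma(d,e)$ at that point for some switch $d\to e$ of player~1.
By (V0), $\uw^d\ge\uw^e+\sigma(d,e)$, so $g^e\ge g^d$. Thus there is a switch
$d\to e$ such that, at the point in question,
\begin{equation}\label{edge}
e\text{ is maximal}\qquad\text{and}\qquad\ov^d-\ov^e=\sigma(d,e).
\end{equation}

\emph{Step 1: case} (a). Choose $z$ with $G-g(z)<\min(\theta,\eps^2)$, and take
$z'$ from Lemma~\ref{growth}(ii). Among the modes that are maximal at $z'$, let
$d$ have the largest value of $\ov^d(z')$. Then $\ov$ is free at $(z',d)$,
because otherwise \eqref{edge} would hold with $\sigma(d,e)<0$. Hence $\uw$ is
not free. Since $\ov\le\uw+G$ and the costs differ by $\theta$,
\[
\ov^d(z')\le M[\ov](z',d)\le M[\uw](z',d)+G-\theta=\uw^d(z')+G-\theta .
\]
This contradicts $g(z')>G-\theta$.

\emph{Step 2: switches in case} (b). Call a position a \emph{contact} if
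$\uw=N[\uw]$ there. We claim that, at each point $z'$ given by
Lemma~\ref{growth}(ii), the position $(z',d)$ is a contact for some maximal
mode $d$.

Otherwise, in each maximal mode $d$, either $\ov$ is not free or
$\uw=M_-[\uw]$. In the second case $\uw^d=\uw^e+\sigma(d,e)$ at $z'$ for some
switch of player~2, while $\ov^d\le\ov^e+\sigma(d,e)$ by (V0). Maximality of
$d$ forces equality, so \eqref{edge} holds in this case too. Following these
switches through the finite set of maximal modes, we reach a loop of distinct
modes. Its net cost is zero by \eqref{edge}, contrary to (H4). This proves the
claim.

If $K=\{0\}$ and $l(0)>0$, there are no contacts and the proof is complete.
From now on, $l_0>\bar c$.

\emph{Step 3: impulses in case} (b). We first extend Lemma~\ref{growth}(i) to
\begin{equation}\label{crude}
\partial\ov^d(z)\ge-C\ \text{ at all positions},\qquad
\partial(-\uw^d)(z)\ge-C\ \text{ except at contacts}.
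\end{equation}
Starting from $d$, follow switches of player~1 for which $\ov$ satisfies (V0)
with equality at $z$. Each one increases $\ov$, so we stop at a mode $e$ in
which $\ov$ is free. If $b$ is their total cost, then $\ov^d\ge\ov^e-b$ on
$\E$, with equality at $z$. Hence $\partial\ov^d(z)\ge\partial\ov^e(z)\ge-C$.
In the same way, switches of player~2 lead to a mode $e$ with
$\uw^e(z)<M_-[\uw](z,e)$ and $\uw^d\le\uw^e+b$ on $\E$, with equality at $z$.
If $(z,d)$ is not a contact, then
\[
N[\uw](z,e)+b\ge N[\uw](z,d)>\uw^d(z)=\uw^e(z)+b .
\]
So $\uw$ is free at $(z,e)$, and the second bound in \eqref{crude} follows.

For $\eta>0$, let
\[
r(\eta)=\inf\{\uw^d(z):g^d(z)\ge G-\eta\}.
\]
This function is bounded and monotone, so it has a finite limit as
$\eta\downarrow0$. Let $\eta\le\eps^2$ and $g^d(z)\ge G-\eta$. By Step~2 there
is a contact $(S(t)z,e)$ with $t\le\eta/\kappa$ and $g^e(S(t)z)\ge G-\eta$. Let
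$s$ be the first time in $[0,t]$ at which $(S(s)z,d)$ is a contact, with $s=t$
if there is none. A continuous function whose lower right derivative is at
least $-C$ on $[0,s)$ decreases by at most $Cs$ over $[0,s]$. So \eqref{crude}
gives
\[
\ov^d(S(s)z)\ge\ov^d(z)-C\eta/\kappa,\qquad
\uw^d(S(s)z)\le\uw^d(z)+C\eta/\kappa .
\]
Let $X'=(S(s)z,d)$ if this is a contact, and $X'=(S(t)z,e)$ otherwise. By (V0),
$\uw^e\le\uw^d+\bar c$ on $\E$. So in either case $X'$ is a contact and, with
$B=1+2C/\kappa$,
\[
(\ov-\uw)(X')\ge G-B\eta,\qquad\uw(X')\le\uw^d(z)+B\eta+\bar c .
\]
Since $X'$ is a contact, some impulse $\xi$ leads from $X'$ to a position $X''$
with $\uw(X'')+l(\xi)\le\uw(X')+\eta$. By (V0), $\ov(X'')+l(\xi)\ge\ov(X')$.
Hence
\[
(\ov-\uw)(X'')\ge G-(B+1)\eta,\qquad
\uw(X'')\le\uw^d(z)+(B+1)\eta+\bar c-l_0 .
\]
Taking the infimum over $(z,d)$, we find that
$r((B+1)\eta)\le r(\eta)+(B+1)\eta+\bar c-l_0$. Letting $\eta\downarrow0$ gives
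$l_0\le\bar c$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (i) is Theorem~\ref{exist}. Under (H4) and (H5),
Theorem~\ref{compare}(b) shows that any two solutions coincide, and (ii)
follows from (i).

For (iii), fix a position $X$. Consider the values $W(X)$ of all solutions $W$
for the costs $(c^1,c^2+\theta,l+\theta)$, and let $I_\theta(X)$ be the open
interval between their infimum and supremum. By Theorem~\ref{compare}(a), the
intervals $I_\theta(X)$ for different $\theta$ are disjoint. Only countably
many of them can be nonempty. Let $X$ range over a countable dense set of
positions. For $\theta$ outside a countable set, all solutions agree on that
dense set, and hence everywhere. By (i), the two value functions of the
modified game are among these solutions.
\end{proof}

\section{Conclusions}

Under (H1)--(H3), the upper and lower values always solve the system of
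\cite{SD}, but they need not coincide. Example~\ref{ex1} satisfies (H5), so
(H4) cannot be omitted from Theorem~\ref{main}(ii). The next example shows that
(H5) cannot be omitted either, nor weakened to $l_0\ge\bar c$, even when $l$ is
continuous, coercive and strictly subadditive.

\begin{example}
Take $\E=K=\R$, $A=0$, $f=0$ and $\lambda=1$. Let $D^1=\{0,1\}$ with $c^1=1$,
and let $D^2$ be a single point. Put
\[
l(\xi)=\max\{1,\sqrt{|\xi|}\},\qquad k=4\min\{1,|x-d^1|\}.
\]
Then (H1)--(H4) hold and $l_0=\bar c=1$. Start at $x=0$ with $d^1=0$. Player~2
can answer each switch with the impulse $\pm1$ that restores $y=d^1$, so
$V_-\le0$. Player~1 can keep $|y-d^1|\ge\frac12$ by switching at most once at
time $0$ and at most once at each later impulse time. Then $k\ge2$, and each
switch after time $0$ is paid for by an impulse, so $V_+\ge1$. The game has no
value, and by Theorem~\ref{main}(i) the system has more than one solution.
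\end{example}

Condition (H4) is the non-zero loop condition that \cite[\S4]{SD} attributes to
Yong, restricted to loops of distinct modes. Condition (H5) differs from the
cheaper switching condition recorded there, which compares $l_0$ with $c^2$
alone. The two conditions are sufficient, and we do not claim that they are
necessary for any particular game. When they fail, Theorem~\ref{main}(iii)
shows that an arbitrarily small increase in the minimizer's switching and
impulse costs restores both the value and uniqueness.

\end{document}
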